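# Economically Viable Randomness Without Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

Yakira, Asayag, Grayevsky and Keidar protect a secret-shared random value by rewarding anyone who exhibits it early. This fails if the players collude inside a multi-party computation, which can buy a winning ticket without showing the value to anybody. We give a single-shot randomness source that deters theft by coalitions that have an ideal mediator, know the value in advance, and sign side contracts of unlimited size. The source asks for no evidence. A colluder can buy a ticket anonymously and bet against it, hidden among decoy bets.

We assume risk-neutral users with unlinkable accounts and spare funds for bets, fair tickets bought by a Poisson crowd of known distribution, and decoy bettors at least half of whom stay out of the coalition. Let the pot be at most $P$ coins and the expected crowd size be between $P/2$ and $P$. Suppose it takes at least $k\le P$ people to control half of the deposits. With $O(P)$ coins deposited, no stable coalition gains more than $O(\sqrt P+P/k)$ in expectation. For constant odds, $\sqrt k$ betting rounds reduce this to $O(P)\,2^{-\Omega(\sqrt k)}$. We also show that, with equal deposits, the one-round source moves the fewest coins possible, up to a constant factor.

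## 1 Introduction

### 1.1 Motivation and Goal

A blockchain lottery needs randomness that stays trustworthy when all of its producers are selfish. Yakira et al. [1] call this *economically viable randomness* (EVR). In their source, players deposit $n$ coins and share a secret $x$. Whoever exhibits $x$ too early collects the deposits. This *informing* mechanism makes honesty a Coalition-Proof Nash Equilibrium for pots below $n/3$.

Their theorem restricts the colluders in two ways. First, stealing must require some player to learn $x$. As they point out, a multi-party computation (MPC) can output a winning ticket and nothing else, so they ask the application to be too slow for MPC. Second, no player may own more than $n/3$ coins, which limits the side contracts that colluders can sign.

Later work on whistleblowing has similar limits. It relies on tasks that are infeasible to distribute [4], or on a colluder who has something to report [3, 5]. Kelkar et al. [3] show that even anonymous whistleblowing with proofs cannot give unconditional security against colluders who fine defectors through smart contracts.

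Our goal is to remove both restrictions. We let the colluders hand their keys to an ideal machine, which tells them nothing, gambles anonymously on their behalf, and fines them any amount. Such a machine knows $x$, so secrecy is lost. We show that theft can still be deterred.

### 1.2 Contributions

**A stronger collusion model.** Sections 2 and 3 define mediated coalitions. We replace the two restrictions with assumptions about the market:

- Users are risk neutral, have unlinkable accounts, and can fund bets.
- Fair tickets are bought by a Poisson crowd of known distribution, with mean between $P/2$ and $P$, where $P$ bounds the pot.
- Some unregistered users place decoy bets, and at least half of them are outside the coalition.
- Controlling half of the deposits takes at least $k\le P$ people.

All of our positive results use these assumptions and concern a single draw.

**Our solution.** A colluder may know nothing about $x$, but she knows that the draw is rigged against ordinary buyers. The source of Section 4 lets her pose as one and bet against her own ticket, at odds that would be fair in an honest draw. To stop her, the coalition must fine all of its members when such bets appear. The decoys trigger these fines often enough to make theft unprofitable.

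**Game-theoretic analysis.** Section 5 bounds the expected gain of any coalition whose members prefer not to defect. With one betting round and $O(P)$ coins deposited, the bound is $O(\sqrt P+P/k)$, whatever the odds (Theorem 1). If a ticket pays at most $Q\le\sqrt k$ coins, then $\sqrt k$ rounds and $O(QP)$ coins give $O(P)\,2^{-\Omega(\sqrt k)}$ (Theorem 2). Neither bound depends on the colluders' wealth or computing power. To our knowledge, no earlier commit-reveal source withstands a coalition of all its players with these abilities.

**A lower bound.** Section 6 shows that a commit-reveal source with $N$ players that keeps the gain below $P/4$ must move $\Omega(P/N)$ coins in expectation, even in runs where its participants send the prescribed messages. Our one-round source matches this when deposits are equal. Rewards for evidence move no coins in such runs, so they cannot suffice.

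Section 7 discusses limitations and Section 8 reviews related work.

## 2 Model

### 2.1 Platform and Players

As in [1], the ledger is public, uncensored and free of fees. Its contracts are deterministic and hold no secrets. Coins are divisible, and users maximize their expected holdings.

There are $N$ *players*, who deposit $n$ coins in total and receive one share of $x$ per coin. Any $\lfloor n/2\rfloor+1$ shares determine $x$, which lies in a finite set. We treat the cryptography as ideal and consider runs in which the commit protocol succeeds.

A set of users is *light* if it holds less than half of the deposits. For such a set, $x$ is uniform and hidden until the reveal phase, and the other players can publish it. Any other set is *heavy*. We allow a heavy coalition to choose $x$ at commit time, and to decide at the very end whether it is published.

- **A1 (Decentralization).** Every heavy set contains at least $k$ users.
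- **A2 (Anonymity).** Users can act through fresh accounts that cannot be linked to their owners or to each other, including through their funding.
- **A3 (Liquidity).** Whatever a user has pledged elsewhere, she can still fund bets from such accounts.

### 2.2 The Application and Its Users

After the commit, the application sells at most $P$ tickets, at one coin each. Let $b$ be the transcript of the sale, including the buyers' choices. Ticket $j$ pays $\mathrm{pay}_j(b,x)\in[0,Q]$, and the payouts sum to the number of tickets sold. If $x$ is not published, all tickets are refunded.

Tickets are *fair*: for every $b$, each payout has mean 1 when $x$ is uniform. The *loss* of ticket $j$ is
$$\lambda_j=1-\mathrm{pay}_j(b,x).$$
Thus $\lambda_j\le1$, $|\lambda_j|\le Q$ and $\sum_j|\lambda_j|\le2P$. The total loss of any set of tickets lies in $[-P,P]$.

A *buyer* is a program that arrives at some time, reads the sale so far, and buys at most one ticket from a fresh account. Simultaneous buyers are ordered at random.

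- **A4 (Crowd).** The ordinary gamblers are $H\sim\mathrm{Poisson}(\mu)$ buyers, drawn independently from a publicly known distribution $\mathcal D$, where $P/2\le\mu\le P$.
- **A5 (Bystanders).** There are $m\ge2$ users without deposits, called *bystanders*, to whom the source prescribes a strategy. A coalition contains at most half of them.

Bystanders are selfish too. The contract does not know who they are, and a coalition can open any number of accounts that look like theirs. They therefore cannot serve as an honest-majority committee.

## 3 Problem Definition: Mediated Coalitions

A *coalition* $C$ is a finite set of users, subject to A5. It may contain all the players, as well as financiers who hold no deposit. Users outside $C$ follow their default strategies.

A *plan* for $C$ is an arbitrary interactive randomized strategy. It controls the members' deposits and any number of further accounts, has unlimited funds, and may act between any two transactions. It may instruct the members or tell them nothing. Accounts that it does not control are *outside* accounts.

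Let $I$ be the net income of the plan's accounts from the source and the application. The plan gives each member $i$ an integrable payoff $U_i$, positive or negative, which may depend on everything the plan sees. The only constraint is that, in every execution,
$$\sum_{i\in C}U_i\le I.\tag{1}$$
Plans thus include arbitrary MPC, trusted hardware, and side contracts that transfer or burn any amount.

In a *side move*, a member follows the plan and also runs a separate process through fresh outside accounts. She receives $U_i$ plus the gain of that process. She knows the plan, but need not know its random choices. A plan is *$\eta$-stable* if no side move raises a member's expected payoff by more than $\eta$.

Write $u=\mathbb E\sum_{i\in C}U_i$, and let $u^*$ be the members' total expected payoff when everyone follows the default. Let $\mathrm{Theft}$ be the positive part of the total expected amount lost on outside tickets.

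**Definition 1.** A source is *$\varepsilon$-coalition-proof* if, for every coalition $C$, every $\eta\ge0$ and every $\eta$-stable plan,
$$(u-u^*)+\mathrm{Theft}+P\cdot\Pr[x\text{ is not published}]\le\varepsilon+\eta|C|.$$

If a 0-stable plan leaves its members no worse off, each of the three terms is at most $\varepsilon$. For $\varepsilon=0$, every joint deviation has a member who either does not gain or prefers to deviate again on her own. This is the criterion through which [1] establishes a Coalition-Proof Nash Equilibrium [6].

## 4 An EVR Source with a Side Market

### 4.1 Our Source Realization

The source has $L\ge1$ betting rounds. Throughout, $80L\le k\le P\le n/100$, and
$$\rho=300P/k,\qquad r=10L/k.$$
The condition $k\le P$ can be met by lowering $k$. We have not optimized any constants.

**The registration and commit phases.** The players deposit and run an escrow-mediated key generation [1, 2], with the threshold of Section 2.1. The ticket sale follows. There is no informing function.

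**The betting phase.** The rounds take place after the sale closes. Anyone may bet, by locking the most she could lose.

- In round 1, a bet of size $z\in\mathbb R$ on ticket $j$ has *nominal payoff* $z\lambda_j$.
- In round $\ell\ge2$, a bet of size $z\in\mathbb R$ has nominal payoff $zX_{\ell-1}$.

To define $X_\ell$, let $S_\ell$ be the sum of the nominal payoffs in round $\ell$. A round $\ell<L$ is *thin* in the following cases:

- $\ell=1$, and the absolute sizes sum to at most $P/Q$;
- $\ell\ge2$, and the signed sizes sum to a number in $[-\frac12,\frac12]$.

Round $L$ is never thin. Set $X_\ell=S_\ell$ if round $\ell$ is thin, and $X_\ell=0$ otherwise. By induction,
$$|X_\ell|\le2^{1-\ell}P.\tag{2}$$

**The reveal phase.** The players publish $x$. Writing $a^+=\max(a,0)$, the contract computes the *charge*
$$B=\sum_{\ell\text{ thin}}S_\ell+\sum_{\ell\text{ not thin}}2S_\ell^+ .$$
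There are three outcomes.

- *Success:* $x$ is published and $B\le n$. Bets settle at their nominal payoffs, and each deposited coin is returned as $1-B/n$ coins.
- *Overflow:* $x$ is published and $B>n$. Losing bets are collected, winning bets only recover their locked coins, and the deposits are burned. The application pays as usual.
- *Timeout:* $x$ is not published. Bets are cancelled and the deposits are burned.

Any remaining coins are burned. Since $B\ge\sum_\ell S_\ell$, the contract is solvent. Overflow and timeout are both called *failure*.

**The default strategies.** Players run commit and reveal, and do nothing else.

A *probe* of sign $\pm1$ draws a buyer from $\mathcal D$ and runs it. If the buyer obtains a ticket, the probe bets $\pm\rho$ on that ticket in round 1.

Each bystander draws $2L$ independent counts, one for each round and sign, with generating function $(2-z)^{-2/m}$. For round 1, she runs that many probes of the given sign. For a later round, she places that many bets of size $\pm r$. Each probe and each later bet uses a fresh account, and these bets appear at the start of their round in random order. In expectation, all the bystanders together place at most four bets per round.

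### 4.2 Design Rationale

This subsection gives intuition only. Suppose a plan takes $G$ coins from the crowd. It cannot tell a probe from an ordinary buyer, so a positive probe earns about $g=\rho G/\mu$. Each of at least $k$ members has this opportunity, and $kg$ is much larger than $G$.

Now suppose the number of positive decoys is geometric with ratio $\frac12$. With probability $\frac12$ there are none. Otherwise, their number is distributed exactly as if a member had added one. Hence $u=\frac12u^0+\frac12u'$, where $u^0$ is the plan's total payment without these decoys and $u'$ is its total payment when a member probes. Stability requires $u'+kg\le u$. Therefore
$$u\le u^0-kg\lesssim G-kg<0,$$
however large the fines are.

The market creates two new problems. The first is that a coalition that knows $x$ can bet against the honest players' deposits. Charging $2S_\ell^+$ prevents this, but costs the players about $\rho$ in an honest run. Charging $S_\ell$ costs nothing on average. So we charge $S_\ell$, let the next round bet on that charge, and double only when the stakes have become tiny or a round is not thin.

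The second problem is that a plan can recycle its fines. It can lose money to outsiders when it sees many buyers or bets, and win it back when it sees few. But a member who has added a buyer or a bet knows which way this flow leans, and she can bet on that too. The proof of Theorem 2 mixes such compound side moves so that these flows cancel.

## 5 Game-Theoretic Analysis

### 5.1 The Players' Game

Fix a coalition with $c$ members and a fraction $\sigma$ of the deposits, and fix a plan. Losses and nominal payoffs are evaluated at the committed $x$, even after a timeout. Define:

- $\Lambda$, the total loss of the outside tickets;
- $Z$, the total nominal payoff of the outside bets;
- $W$, the sum of the positive parts of those payoffs;
- $F$, the indicator of failure.

An unmarked expectation refers to the run without side moves, and $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$. Put $G=\mathbb E\Lambda$ and $p=\mathbb EF$. Let $\gamma$ be the value of $\mathbb EB$ in the default run. Let $\tau$ be the supremum of $\mathbb E[W;W>P]$ over all coalitions and plans, including the empty coalition.

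Let $K$ be the number of probes run by bystanders outside $C$, and let $T=H+K$. When exactly $h\ge1$ outside buyers are run, they are exchangeable. Each then has the same expected loss $f(h)$, where a buyer without a ticket has loss zero. Set $f(0)=0$ and
$$f_j=\mathbb E f(T+j),\qquad D_j=\mathbb E[T f(T+j)].$$
Thus $D_j$ is the expected loss of the other outside tickets when a member adds $j$ probes, and $D_0=G$. Since $|hf(h)|\le P$ and $\mathbb E\frac1{H+1}\le\frac1\mu\le\frac2P$, we have
$$|f_j|\le2\quad\text{for }j\ge1.\tag{3}$$

An *opening* is a bounded random integer $d_1$. It tells a member to run $J=|d_1|$ probes with the sign of $d_1$. Her expected nominal gain from them, tickets included, is
$$\beta_1=\mathbb E[(\rho d_1-J)f_J].$$
Write $\pi_j=\Pr[J=j]$ and
$$\Psi=2D_0-\sum_{j\ge0}\pi_jD_j-(c-1)\beta_1.$$
Let $\Gamma=\rho$ if $d_1$ is never negative, and $\Gamma=2\rho Q$ otherwise. The opening is *admissible* if
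$$\mathbb E[2^J;J>0]\le\tfrac15\qquad\text{and}\qquad c\,\Gamma\,\mathbb E[J2^J]\le\tfrac n{20}.\tag{4}$$

### 5.2 Analysis

We consider two parameter settings.

- **One round:** $L=1$, $80\le k\le P$, and $n\ge100P$.
- **Many rounds:** $L=\lfloor\sqrt k\rfloor$, $6400\le k\le P$, $Q\le\sqrt k$, and $n\ge3600QP$.

The four lemmas below are proven in Appendix A. The first handles the runs in which nobody knows $x$.

**Lemma 1.** *Every coalition has $u^*\ge-\gamma-\tau$. Under every plan of a light coalition, $u\le\tau$, $\mathrm{Theft}=0$, and $x$ is published.*

The second is the main step. It bounds what a heavy coalition can pay its members, whatever fines it uses.

**Lemma 2.** *For every $\eta$-stable plan of a heavy coalition and every admissible opening,*
$$u\le\Psi-2Pp+2\tau+c\eta.$$

The third chooses an opening under which stealing $G$ coins leaves the coalition with a net loss of about $G$.

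**Lemma 3.** *Every plan of a heavy coalition has an admissible opening with $\Psi+G^+\le\Delta$. Here $\Delta=18+\sqrt{2P}$ in the one-round setting, and $\Delta=50P\,2^{-L}$ in the many-round setting.*

**Lemma 4.** *Both $\gamma$ and $\tau$ are $O(P/k)$ in the one-round setting, and $O(P)\,2^{-\Omega(\sqrt k)}$ in the many-round setting.*

Our main results follow. All implied constants are absolute.

**Theorem 1.** *In the model of Section 2 and the one-round setting, the source is $O(\sqrt P+P/k)$-coalition-proof.*

**Theorem 2.** *In the model of Section 2 and the many-round setting, the source is $O(P)\,2^{-\Omega(\sqrt k)}$-coalition-proof.*

*Proof of Theorems 1 and 2.* For a light coalition, Lemma 1 bounds the left side of Definition 1 by $\gamma+2\tau$.

Consider a heavy coalition. Outside tickets lose $\Lambda$ if $x$ is published, and nothing otherwise. Since $\Lambda\ge-P$, we have $\mathrm{Theft}\le G^++Pp$. Also, $x$ goes unpublished with probability at most $p$. By Lemmas 1–3, the left side is at most
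$$(\Psi-2Pp+2\tau+c\eta)+(\gamma+\tau)+G^++2Pp\;\le\;\Delta+\gamma+3\tau+c\eta.$$
Lemma 4 completes the proof. ∎

**Remark.** The proofs use A3 only for side moves that lock $O(QP/k)$ coins in Theorem 1, and $O(QP/\sqrt k)$ coins in Theorem 2. By Lemma 1, the default is a best response up to $\gamma+2\tau$ for every single player and bystander.

## 6 Side Payments Are Necessary

Consider any source, with any contract and default strategies, in which $x$ is a bit string determined by the players' joint state at commit time. Assume that the source mints no coins and that default players buy no tickets. Assume also that the other users' expected spending has a finite bound, uniformly over the players' behavior.

Call a run *compliant* if every player and bystander sends the messages that the default prescribes for her own state. Further accounts may buy tickets in any manner. The source has *turnover at most $\nu$* if, in compliant runs, $x$ is always published and the absolute gains of all accounts from the source sum to at most $\nu$ in expectation.

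**Theorem 3.** *For $P\ge80$, there are an application with $Q=2$ and a crowd, both as in Section 2, with the following property. Every $\varepsilon$-coalition-proof source of this form, with $N$ players and turnover at most $\nu$, satisfies*
$$\varepsilon\ge P/3-(N+2)\nu.$$

*Proof.* Pair the tickets in order of sale. One bit of $x$ decides whether the first or the second ticket of each pair receives both coins. An unpaired ticket is refunded. Every buyer in the crowd buys a ticket if one is left.

Let $C$ be the set of all players. For a strategy of the plan, let $R$ be the sum of the positive parts of the outside accounts' net gains. Pay each member $V=I/N-R$. This satisfies (1). Let $V^*$ be the supremum of $\mathbb EV$ over strategies. It is finite by the bound on spending.

One strategy acts compliantly, computes $x$, and buys the winning position of each pair. Its expected gain on tickets is at least
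$$\mathbb E\min(H,\lfloor P/2\rfloor)\ge P/2-1-\sqrt{P/2}\ge P/3.$$
No outside ticket wins, so $\mathbb ER\le\nu$. Hence $NV^*\ge P/3-(N+1)\nu$.

Now fix $\eta>0$ and a strategy with $\mathbb EV\ge V^*-\eta$. We claim that this plan is $\eta$-stable. Suppose the accounts of a side move gain $y$ in total and contribute $w\ge y^+$ to $R$. The member then receives $V+y$. A second strategy could run both the plan and the side move, producing the same ledger. Its value would be $V+y/N+w\ge V+y$. So the member's expected payoff is at most $V^*$, which proves the claim.

Since $u^*\le\nu$, Definition 1 gives $N(V^*-\eta)-\nu\le\varepsilon+N\eta$. Let $\eta\to0$. ∎

The informing source of [1] has turnover zero, so its error against mediated coalitions is at least $P/3$. This is consistent with [1], which excludes such coalitions.

Our one-round source has turnover $O(P/k)$, by (10) in Appendix A and $0\le B\le2W$. With equal deposits and $160\le N\le2P$, we may take $k=\lceil N/2\rceil$. Its turnover is then optimal up to a constant among sources with $\varepsilon\le P/4$.

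## 7 Practical Considerations

Our results establish asymptotic feasibility. The constants are too large for a committee of a few hundred players, and several other issues remain.

**Margins.** A positive probe can lock about $\rho Q$ coins. This is small relative to the pot when $Q\ll k$, but it can exceed the pot in a winner-take-all raffle.

**Weak incentives.** Bystanders are nearly indifferent about placing decoys. Fees or risk aversion would discourage them. A spiteful user can also impose expected losses on the players through large, nearly fair bets.

**Imitation.** Probes must be indistinguishable from the crowd. Our theorems do not cover a coalition that can trace funds, censor bets, or recognize real gamblers.

**Repeated draws.** A coalition that acts across many draws can reuse fines and move losses between draws. We do not prove a multi-shot result.

## 8 Related Work

**Informing and whistleblowing.** The problem and the commit-reveal structure come from [1, 2]. Kelkar et al. [3] study retaliation through smart contracts. Alongside their impossibility result, they give a protocol that tolerates collusion deposits roughly $t$ times its own, where $t$ is the threshold. Our source lies outside their proof-based setting, and the action that a coalition must punish occurs even when no member defects. Secret sharing with snitching [4] handles MPC by assuming that some computations cannot be distributed. Gong et al. [5] deter collusion through reports of knowledge about the secret. We need neither hardness of MPC nor such knowledge. In exchange, we need the market of Section 2, and we protect payouts rather than secrets.

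**Betting in place of evidence.** The closest precursor of our bets is Buterin's anti-pre-revelation game [7], in which one bets on a value that has partly leaked. Our bettor need not learn anything about $x$. Macey [8] compares short selling by insiders with whistleblowing. The Sting framework [9] has an informer pose as a customer in order to obtain a proof of misbehavior. The leverage gained by forcing an attacker to buy off every potential reporter appears in Chainlink's super-linear staking [10].

**Noise against retaliation.** Chassang and Padró i Miquel [11] use garbled reports to protect whistleblowers from threats. The cost of collective punishment under imperfect monitoring is classical [12, 13], as is the incentive of a third party who collects the fines to trigger them [14]. Our likelihood-ratio argument follows this line of work. Splitting geometric noise among many users is standard in differential privacy [15], and the crowd follows Myerson's Poisson games [16]. What we add is the bet against one's own anonymous ticket, the nested market, and the cancellation argument that handles a coalition trading with knowledge of $x$.

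**Distributed coin flipping.** Gamblers could instead contribute randomness themselves, subject to Cleve's bound on bias [17]. Known approaches use deposits of the order of the pot from every contributor [18], interactive tournaments for particular lotteries [19], or delay functions [20]. In our source, $x$ is fixed before the sale, and an ordinary gambler only buys a ticket.

## 9 Conclusion

A commit-reveal source cannot keep its value from a coalition of all its players. Under the market assumptions of Section 2, it can still make that knowledge nearly worthless, even when the coalition has ideal cryptography and unlimited side contracts. Doing so requires coins to move in compliant runs, and for equal deposits we determined how many, up to a constant. The main open problems are a multi-shot source and strict incentives for the decoys.

## A Formal Proofs

For each round and sign, consider the total count drawn by the bystanders outside $C$. By A5, these $2L$ totals are independent with generating function $(2-z)^{-s}$, for some $s\in[1,2]$. In particular, $K$ has generating function $(2-z)^{-2s}$ and mean at most 4.

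The losses of all tickets sum to zero, so the plan's tickets gain $\Lambda$ whenever $x$ is published.

### Proof of Lemma 1

In the default run, and under any light plan, $x$ is published. Condition on the ledger and the plan's state just before the reveal phase. Then $x$ is uniform, and it is already determined which rounds are thin. So every ticket loss, every nominal payoff and every $X_\ell$ has conditional mean zero. In particular, $\mathrm{Theft}=0$ and $\gamma\ge0$.

In the default run, the players lose $\min(B,n)\le B$ in proportion to their deposits. Bystanders fall short of their nominal gains only in an overflow, and by at most $W$ in total. Since $B\le2W$, an overflow implies $W>P$. Hence $u^*\ge-\gamma-\tau$.

For a light plan, split $S_\ell=Y_\ell+Z_\ell$ into the plan's bets and the outside bets. Let $\chi_\ell$ indicate that round $\ell$ is thin. The variable
$$I_0=\Lambda+\sum_\ell(Y_\ell-\sigma X_\ell)$$
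has conditional mean zero. On success, $I\le I_0$ because $B\ge\sum_\ell X_\ell$. On overflow, the plan's bets in round $\ell$ yield at most $\min(0,Y_\ell)\le(1-\sigma\chi_\ell)Y_\ell$. Therefore
$$I\le I_0+\sigma\Big(\sum_\ell\chi_\ell Z_\ell-n\Big)\le I_0+W\mathbf 1_{W>P}.$$
By (1), $u\le\tau$. ∎

### Proof of Lemma 2

The *record* of a run consists of $x$, the ledger, and the plan's internal state. It does not say who owns an outside account. The variables $U_i,I,\Lambda,Z,W,F$ and $X_\ell$ are functions of the record. Recall that $\sigma\ge\frac12$ and $c\ge k\ge80$.

**Step 1: the plan's income.** In every run, $I\le\bar I$, where
$$\bar I=\Lambda-Z+(1-\sigma)\sum_{\ell<L}X_\ell-\Big(\frac n2-3P\Big)F+W\mathbf 1_{W>P}.\tag{5}$$

On success, $I=\Lambda-Z+\sum_\ell S_\ell-\sigma B$. A thin round contributes $(1-\sigma)X_\ell$ to the last two terms. Any other round contributes $S_\ell-2\sigma S_\ell^+\le0$.

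On failure, no bet gains, so $I\le\Lambda^+-n/2\le\Lambda+P-n/2$. The claim follows from $Z\le P+W\mathbf 1_{W>P}$ and from $(1-\sigma)\sum_\ell X_\ell\ge-P$, which holds by (2).

**Step 2: decoys hide side moves.** For $d=(d_1,\dots,d_L)\in\mathbb Z\times\{-1,0,1\}^{L-1}$, consider the following side move. It runs $|d_1|$ probes with the sign of $d_1$. In each round $\ell\ge2$ with $d_\ell\ne0$, it bets $d_\ell r$ as a bystander would. Write $|d|=\sum_\ell|d_\ell|$, and let $\mathbb E_d$ denote expectation under this move.

By A2, the move affects the law of the record only by increasing the total counts, by $|d|$ altogether. In particular, this law does not depend on which member makes the move. The probabilities $a_i$ of a total count satisfy
$$\frac{a_i}{a_{i-1}}=\frac{s+i-1}{2i}\ge\frac12.$$
Hence, for every nonnegative function $Y$ of the record,
$$\mathbb E_dY\le2^{|d|}\,\mathbb EY.\tag{6}$$

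**Step 3: a mixed side move.** Put
$$\theta=\frac{1-\sigma}{(c-1)r}\le\frac1{15L}.$$
Draw $d_1$ from the opening. For $\ell=1,\dots,L-1$, let $o_\ell=\Pr[d_1=\dots=d_\ell=0]$ and draw $d_{\ell+1}$ as follows.

- If $d_1=\dots=d_\ell=0$, set $d_{\ell+1}=1$ with probability $\theta(2/o_\ell-1)$.
- Otherwise, set $d_{\ell+1}=-1$ with probability $\theta$.

With the remaining probability, set $d_{\ell+1}=0$. By (4) and induction, $o_\ell\ge\frac9{10}-3\theta(\ell-1)\ge\frac12$. So each later entry is nonzero with conditional probability at most $3\theta$.

Let $\mathbb E'$ denote expectation under this mixed move. Conditioning on one entry at a time and using $\frac65(1+3\theta)^{L-1}\le\frac65e^{1/5}<\frac32$, we get
$$\mathbb E'2^{|d|}\le\tfrac32,\qquad\mathbb E'[J2^{|d|}]\le\tfrac32\mathbb E[J2^J],\qquad\mathbb E'[|d_\ell|2^{|d|}]\le9\theta\quad(\ell\ge2).\tag{7}$$
Define the linear functional $\Phi(Y)=2\mathbb EY-\mathbb E'Y$. By (6) and (7),
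$$\tfrac12\mathbb EY\le\Phi(Y)\le2\mathbb EY\qquad\text{for }Y\ge0.\tag{8}$$

**Step 4: stability.** Let $g$ be the expected gain of the mixed move's own accounts. Stability gives $\mathbb E'U_i+g\le\mathbb EU_i+\eta$ for each member. Summing over the members and rearranging,
$$u\le\Phi\Big(\sum_iU_i\Big)-cg+c\eta\le\Phi(\bar I)-cg+c\eta.\tag{9}$$
The second inequality applies (8) to $\bar I-\sum_iU_i\ge0$.

**Step 5: the nominal terms.** Since $x$ is fixed at commit time, $\mathbb E_dX_\ell$ depends only on the prefix $e=(d_1,\dots,d_\ell)$. By the choice of probabilities in Step 3,
$$\mathbb E'[d_{\ell+1}X_\ell]=\theta(2-o_\ell)\,\mathbb EX_\ell-\theta\sum_{e\ne0}\Pr[e]\,\mathbb E_eX_\ell=\theta\,\Phi(X_\ell).$$
The move's expected nominal gain is therefore
$$\beta=\beta_1+r\theta\sum_{\ell<L}\Phi(X_\ell).$$

The bystanders' bets have total expected nominal payoff zero, with or without the move. In round 1, this holds because the two counts are symmetric and the sale does not depend on the probes' signs. In round $\ell\ge2$, the two counts are symmetric and independent of $X_{\ell-1}$. It follows that
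$$\mathbb E[\Lambda-Z]=D_0,\qquad\mathbb E'[\Lambda-Z]=\sum_j\pi_jD_j-\beta.$$
Since $(c-1)r\theta=1-\sigma$, all the terms $\Phi(X_\ell)$ cancel:
$$\Phi\Big(\Lambda-Z+(1-\sigma)\sum_{\ell<L}X_\ell\Big)-c\beta=\Psi.$$

**Step 6: failure.** The move falls short of its nominal gain only on failure. A probe of sign $\omega$ whose ticket has loss $\lambda$ falls short by $(\omega\rho\lambda)^+$ on overflow, and by $(\omega\rho-1)\lambda$ on timeout. Both are at most $\Gamma$. By (2), a bet in round $\ell\ge2$ falls short by at most $r2^{2-\ell}P$.

Apply (6) to $F$, and then use (7), (4) and $cr\theta\le\frac{40}{79}$. This gives
$$c(\beta-g)\le p\Big(\tfrac32c\Gamma\,\mathbb E[J2^J]+18\,cr\theta P\Big)\le p\Big(\frac{3n}{40}+10P\Big).$$
By (8), $\Phi(F)\ge p/2$ and $\Phi(W\mathbf 1_{W>P})\le2\tau$. Substituting (5) and Step 5 into (9),
$$u\le\Psi-p\Big(\frac n4-\frac{3P}2-\frac{3n}{40}-10P\Big)+2\tau+c\eta.$$
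The bracket is at least $6P$, because $n\ge100P$. ∎

### Proof of Lemma 3

If $G\le0$, take $d_1=0$, so that $\Psi=G\le0$. From now on, assume $G>0$. For bounded $\varphi$, differentiating the generating functions of $H$ and $K$ gives
$$\mathbb E[H\varphi(H)]=\mu\,\mathbb E\varphi(H+1),\qquad\mathbb E[K\varphi(K)]=2s\sum_{l\ge1}2^{-l}\,\mathbb E\varphi(K+l).$$

**One round.** Let $d_1=1$ with probability $q=2\mu/((c-1)(\rho-1))$, and $d_1=0$ otherwise. Since $c\ge k\ge80$ and $\rho\ge300$, we have $2c\rho q\le5P\le n/20$. Since $c\rho\ge300P$, this also gives $2q\le\frac15$. So the opening is admissible, and
$$\Psi=G+q(D_0-D_1)-2\mu f_1.$$

The Poisson identity gives $\mu f_1=\mathbb E[Hf(T)]=G-\mathbb E[Kf(T)]$, where
$$|\mathbb E[Kf(T)]|\le P\cdot\mathbb EK\cdot\mathbb E\tfrac1{H+1}\le8.$$
It also gives
$$D_1+f_1=\mathbb E[(T+1)f(T+1)]=\mathbb E\big[\tfrac H\mu\,Tf(T)\big].$$
Hence, by (3),
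$$|D_0-D_1|\le2+P\,\mathbb E|H/\mu-1|\le2+P/\sqrt\mu\le2+\sqrt{2P}.$$
Together, these yield $\Psi+G\le18+\sqrt{2P}$.

**Many rounds.** The two identities give
$$D_i=\sum_{l\ge1}w_lf_{i+l},\qquad\text{where } w_l=\mu\mathbf 1_{l=1}+2s\,2^{-l}.$$
Let $\psi_j=4^{-j}+2^{-j}/P$ and $\xi=k/(10c)\le\frac1{10}$. Set $\pi_j=\xi\psi_j$ for $1\le j\le L$, set $\pi_j=0$ for $j>L$, and give $\pi_0$ the remaining mass. Since $L^2\le P$,
$$\mathbb E[2^J;J>0]\le2\xi\le\tfrac15,\qquad c\Gamma\,\mathbb E[J2^J]\le2c\rho Q\cdot3\xi=180QP\le\tfrac n{20}.$$
So the opening is admissible, however its signs are chosen.

By (3), the following expansion converges absolutely:
$$3D_0-\sum_{i\ge0}\pi_iD_i=\sum_{j\ge1}\alpha_jf_j,\qquad\alpha_j=(3-\pi_0)w_j-\sum_{1\le i<j}\pi_iw_{j-i}.$$
We bound $\alpha_j$ in two parts.

- The terms containing $\mu$ have absolute value at most $3P$ if $j=1$, and at most $P\pi_{j-1}$ otherwise. Both are at most $12P\psi_j$.
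- The remaining terms total at most $4\cdot2^{-j}\big(3+\sum_{i\ge1}\pi_i2^i\big)\le13P\psi_j$ in absolute value.

Thus $|\alpha_j|\le25P\psi_j$ for all $j\ge1$. For $j\le L$, it follows that
$$\frac{|\alpha_j|}{(c-1)\pi_j}\le\frac{250P}k\cdot\frac c{c-1}\le\rho-1.$$
So there is $\omega_j\in[-1,1]$ with
$$j(\rho\omega_j-1)=\frac{\alpha_j}{(c-1)\pi_j}.$$
Given $J=j$, choose the sign of $d_1$ at random with mean $\omega_j$. Then $(c-1)\beta_1=\sum_{j\le L}\alpha_jf_j$. By (3),
$$\Psi+G=\sum_{j>L}\alpha_jf_j\le50P\sum_{j>L}\psi_j\le50P\,2^{-L}.$$
∎

### Proof of Lemma 4

In the default run, each $S_\ell$ has conditional mean zero, as in Lemma 1. Hence
$$\gamma=\sum_\ell\mathbb E[\,|S_\ell|\,;\text{ round }\ell\text{ is not thin}].$$

**One round.** Under any plan, if there are $h$ outside buyers, exchangeability bounds the expected absolute loss of each by $2P/h$. The expected sum of the absolute nominal payoffs of the outside bets is therefore at most
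$$2P\rho\cdot\mathbb EK\cdot\mathbb E\tfrac1{H+1}\le16\rho.\tag{10}$$
This bounds both $\gamma$ and $\tau$.

**Many rounds.** Let $K_\ell$ be the sum of the two total counts for round $\ell$. Then $\mathbb E(3/2)^{K_\ell}=2^{2s}\le16$. By convexity, the same bound holds for any convex combination $M$ of the $K_\ell$. Since $y\le2(3/2)^{y/2}$ for $y\ge0$, every $v>0$ satisfies
$$\mathbb E[M;M>v]\le32\,(3/2)^{-v/2}\le32e^{-v/5}.\tag{11}$$

Under any plan, (2) gives
$$W\le\rho QK_1+\sum_{\ell\ge2}r2^{2-\ell}PK_\ell\le\frac Pv\,M$$
for one such combination $M$, where $v=k/(300Q+20L)\ge\sqrt k/320$. So $\tau\le32(P/v)e^{-v/5}$, as required.

For $\gamma$, we bound the rounds separately.

- Round 1 contributes at most $\rho Q\,\mathbb E[K_1;K_1>k/(300Q)]$.
- A round $1<\ell<L$ contributes at most $r2^{2-\ell}P\,\mathbb E[K_\ell;K_\ell>k/(20L)]$.
- Round $L$ contributes at most $4r\,2^{2-L}P$.

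By (11), $Q\le\sqrt k$ and $L=\lfloor\sqrt k\rfloor$, their sum is $O(P)\,2^{-\Omega(\sqrt k)}$. ∎
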